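\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Sharp High Probability Analysis of Delayed AdaGrad\\ with Momentum for All Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delayed AdaGrad computes its learning rates from past gradients only. With momentum $\mu$, it is known to converge in high probability on $M$-smooth nonconvex functions if its initial learning rate is $O((1-\mu)^2/M)$. In this paper, we prove convergence for every choice of the parameters, under the same sub-Gaussian noise assumption. We show that the critical initial learning rate is of order $\sqrt{1-\mu^2}/M$: below it the worst-case complexity is polynomial in the dimension, and above it the complexity is exponential. Hence, at a fixed effective learning rate, momentum can give an exponential speed-up. Below the threshold, we determine the leading term of the worst-case rate up to a universal constant. We do the same for AdaGrad with momentum without the delay, improving the best known high probability bound for it under this noise.
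\end{abstract}

\section{Introduction}
Coordinate-wise learning rates and momentum are standard components of the algorithms used to train large models. Such models are often trained only once, so it is important to have guarantees for a single run. \citet{LiO20} gave the first guarantee of this kind in the smooth nonconvex setting. They studied Delayed AdaGrad with momentum $\mu$, whose learning rates are $\alpha/(\beta+\sum_{s<t}g_{s,i}^2)^{1/2}$. Their Theorem~2 assumes sub-Gaussian noise and
\begin{equation}\label{eq:old}
\kappa:=\frac{M\alpha}{\sqrt\beta}\le\frac{(1-\mu)^2}{8(1+\mu)},
\end{equation}
where $M$ is the smoothness constant. With probability $1-\delta$, it bounds the smallest squared gradient norm in $T$ steps in dimension $d$ by $O(d\ln^{3/2}(T/\delta)/\sqrt T+d^2\ln^2(T/\delta)/T)$.

This result leaves two questions. The first is whether \eqref{eq:old} is needed. For $\mu=0.99$, it asks for an initial learning rate below $10^{-5}/M$. Later work avoided the condition by removing the delay, which does not tell us how the delayed algorithm behaves. The second is whether the rate has the right dependence on the parameters. In particular, the bound is best at $\mu=0$, so it shows no benefit from momentum.

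We answer both questions for the same algorithm and under the same assumptions on the function and the noise.

\paragraph{Contributions.}
Let $\sigma$ be the noise level and $\gamma=\alpha/(1-\mu)$ the effective learning rate. Our main result, Theorem~\ref{thm:delayed}, is a high probability bound for Delayed AdaGrad that holds for \emph{all} $\alpha,\beta>0$ and $\mu\in[0,1)$, and for all horizons at once. It is polynomial in $d$ when $\kappa\le\sqrt{1-\mu^2}/7$. In this range, its leading term as $T\to\infty$ is
\begin{equation}\label{eq:lead}
M\gamma d\,\sigma\left(1+\frac{\sigma^2}{\beta}\right)\frac{\ln T}{\sqrt T},
\end{equation}
and Theorem~\ref{thm:lowerrate} matches \eqref{eq:lead} up to a universal constant. Theorem~\ref{thm:lowerexp} shows that the range is also sharp up to a constant: if $\kappa>120\sqrt{1-\mu^2}$, the algorithm can need a number of steps exponential in $d$, even without noise. Finally, Theorems~\ref{thm:standard} and~\ref{thm:lowerrate} show that the worst-case rate without the delay is \eqref{eq:lead} with the factor $1+\sigma^2/\beta$ removed.

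\section{Related Work}

\textbf{Stochastic momentum methods.} The heavy-ball method is due to \citet{Polyak64}. It is often analyzed through an auxiliary sequence that moves without momentum \citep{GhadimiFJ15}, which we use in our lower bounds. For deterministic learning rates, \citet{LiuGY20} showed in expectation that momentum need not increase the noise term of SGD. Lemma~\ref{lemma:general} gives a high probability counterpart for adaptive learning rates.

\textbf{High probability bounds for adaptive methods.} AdaGrad was introduced by \citet{DuchiHS11} and \citet{McMahanS10}, and its delayed form was analyzed by \citet{LiO19,LiO20}. Without the delay, \citet{KavisLC22} and \citet{AttiaK23} treated scalar learning rates, and \citet{LiuNNEN23} also treated coordinate-wise ones. The closest result with momentum is that of \citet{HongL24}. It allows any learning rate and more general noise than ours, and we compare with it in Section~\ref{sec:standard}. \citet{ZhuH26} considered delayed preconditioners, assuming bounded gradients, a preconditioner bounded above and below, and a small learning rate. Heavy-tailed noise, which we do not consider, was studied by \citet{Liu26}.

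\textbf{Lower bounds.} \citet{JiangMM24} proved lower bounds for AdaGrad in the $\ell_1$ norm. \citet{YangLFH23} showed that untuned SGD can pay a factor exponential in the smoothness constant. \citet{CrawshawL25} proved lower bounds for AdaGrad variants, including delayed ones, under $(L_0,L_1)$-smoothness. Our exponential bound holds under ordinary smoothness. As in the classical constructions of \citet{Nesterov04}, it activates one coordinate per step.

\section{Problem Set-Up}

\paragraph{Notation.}
Products, ratios and roots of vectors are taken coordinate by coordinate, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th basis vector. We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$. A quantity indexed by $t$ is \emph{predictable} if it is determined by the randomness before step $t$, and $\E_t$ conditions on that randomness. For $\delta\in(0,1)$, we set
\[
h=1-\mu,\qquad \gamma=\frac\alpha h,\qquad \eta_0=\frac{\alpha}{\sqrt\beta},\qquad \kappa=M\eta_0,\qquad L=\ln\frac8\delta .
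\]

\paragraph{Assumptions.}
We minimize $f:\R^d\to\R$, with infimum $f^\star$, starting from a point $x_1$ with $f(x_1)-f^\star\le\Delta$. The assumptions are those of \citet{LiO20}.
\begin{itemize}
\item[(\textbf{A})] $f$ is $M$-smooth: $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|$ for all $x,y$.
\item[(\textbf{B1})] $\E_\xi[g(x,\xi)]=\nabla f(x)$ for all $x$.
\item[(\textbf{B2})] $\E_\xi[\exp(\|g(x,\xi)-\nabla f(x)\|^2/\sigma^2)]\le e$ for all $x$.
\end{itemize}
The case $\sigma=0$ stands for exact gradients. Two standard consequences of (\textbf{A}) are
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac M2\|y-x\|^2,\qquad \|\nabla f(x_1)\|^2\le2M\Delta .
\end{equation}

\section{A General Analysis of Momentum with Adaptive Learning Rates}\label{sec:general}

We study the two variants in Algorithm~\ref{alg}. Along a run, we write $G_t=\nabla f(x_t)$ and $\epsilon_t=g_t-G_t$.

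\begin{algorithm}[h]
\caption{AdaGrad and Delayed AdaGrad with Momentum}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha,\beta>0$, $\mu\in[0,1)$, $x_1\in\R^d$. Set $m_0=0$, $v_1=(\beta,\dots,\beta)$, $\eta_1=\alpha/\sqrt{v_1}$
\FOR{$t=1,2,\dots$}
\STATE Draw an independent sample $\xi_t$ and set $g_t=g(x_t,\xi_t)$
\STATE $v_{t+1}=v_t+g_t^2$ and $\eta_{t+1}=\alpha/\sqrt{v_{t+1}}$
\STATE $u_t=\eta_tg_t$ (Delayed AdaGrad) or $u_t=\eta_{t+1}g_t$ (AdaGrad)
\STATE $m_t=\mu m_{t-1}+u_t$ and $x_{t+1}=x_t-m_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The cost of momentum.}
For a sequence of vectors $a=(a_t)$, let $\bar a_t=\sum_{s\le t}\mu^{t-s}a_s$. Set $Q_0(a)=0$ and
\begin{equation}\label{eq:Q}
Q_T(a)=\|\bar a_T\|^2+(1-\mu^2)\sum_{t<T}\|\bar a_t\|^2=\sum_{s,t\le T}\mu^{|s-t|}\langle a_s,a_t\rangle .
\end{equation}
The two expressions agree because both have increments $\|a_T\|^2+2\mu\langle\bar a_{T-1},a_T\rangle$. Note that $\sqrt{Q_T}$ is a seminorm and that $\bar u_t=m_t$. The following deterministic inequality reduces the analysis to a bound on $Q_T(u)$. All the proofs are in the Appendix.

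\begin{lemma}\label{lemma:descent}
Assume (\textbf{A}). For any vectors $u_t$, the iterates in line 6 of Algorithm~\ref{alg} satisfy
\[
\sum_{t=1}^T\langle G_t,u_t\rangle\le h\Delta+\frac{M}{2h}Q_T(u).
\]
\end{lemma}

Bounding the row sums, respectively the entries, of the matrix $(\mu^{|s-t|})$ gives
\begin{equation}\label{eq:Qbounds}
Q_T(a)\le\frac{1+\mu}{h}\sum_{t\le T}\|a_t\|^2,\qquad Q_T(a)\le\sum_{i=1}^d\Big(\sum_{t\le T}|a_{t,i}|\Big)^2 .
\end{equation}
Using the first bound on all of $u$ would lose a factor $1/h$. We avoid this loss by concentration for the noise, and by the second bound for the unusually long steps.

\paragraph{High probability guarantee.}
For $b>0$, define
\[
N_T(b)=d\ln\left(1+\frac{\sigma^2T}{db}\right)+\frac{\sigma^2}{b}\,(d\ln T+L).
\]
The learning rates $p_t$ in the next lemma need not be monotone, and they need not be the ones the algorithm uses.

\begin{lemma}\label{lemma:general}
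Assume (\textbf{B1}, \textbf{B2}). Let $\bar p,b>0$ be constants and let $p_t$ be predictable, with
\[
0\le p_{t,i}\le\min\Big\{\bar p,\ \alpha\big(b+\textstyle\sum_{s<t}g_{s,i}^2\big)^{-1/2}\Big\}.
\]
Set $P_T=\sum_{t\le T}\langle p_t,G_t^2\rangle$. With probability at least $1-\delta/2$, for all $T\ge1$:
\begin{itemize}
\item[(a)] $\sum_{t\le T}\langle G_t,p_tg_t\rangle\ge\frac34P_T-3\bar p\sigma^2L$;
\item[(b)] $Q_T(pg)\le\frac{10\bar p}{h}P_T+\frac{24\bar p^2\sigma^2L}{h}+K\alpha^2N_T(b)$, where $K$ is universal;
\item[(c)] $\sum_{t\le T}\|\epsilon_t\|^2\le\sigma^2(T+L)$;
\item[(d)] $\sum_{t\le T}(\|\epsilon_t\|^2-2\sigma^2\ln t)_+\le\sigma^2(L+5)$.
\end{itemize}
\end{lemma}

Both of our upper bounds have the form
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\lesssim\frac{C(T)^2+C(T)\sqrt{\beta+\sigma^2(T+L)}}{T}.
\end{equation}

\subsection{AdaGrad with Momentum}\label{sec:standard}
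We begin with the variant without delay. It is the easier one, because $|u_{t,i}|\le\alpha$.

\begin{theorem}\label{thm:standard}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}). Let $\alpha,\beta>0$, $\mu\in[0,1)$, $T\ge1$, and $\tau=40M\gamma/h+\sigma\sqrt{2\ln T+L+5}$. With probability at least $1-\delta$, AdaGrad with momentum satisfies \eqref{eq:rate} with
\[
C(T)=\frac\Delta\gamma+M\gamma d\ln\left(1+\frac{\sigma^2T}{d\tau^2}\right)+d\tau\ln\left(2+\frac{\tau}{\sqrt\beta}\right).
\]
\end{theorem}

For noise bounded by $\sigma$, and with the stabilizer $\sqrt\beta$ added outside the square root, \citet[Theorem~1]{HongL24} have $\Delta/\gamma+\sigma d\mathcal L+M\gamma d^2\mathcal L^2/h$ in place of $C(T)$, where $\mathcal L=\ln(T/\delta+T/\beta)$. Our last term is $o(\ln T)$. So, the leading term improves from $M\gamma d^2\ln^2T/h$ to $M\gamma d\ln T$.

\subsection{Delayed AdaGrad with Momentum}\label{sec:delayed}
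With the delay, a large gradient produces a long step before the learning rate can react. That step can create a still larger gradient in another coordinate. Our main theorem controls this feedback.

\begin{theorem}[Delayed AdaGrad with Momentum]\label{thm:delayed}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}). Let $\alpha,\beta>0$ and $\mu\in[0,1)$ be arbitrary, and set
\[
\Lambda=\max\{1,\ \mu^2+49\kappa^2\}^d .
\]
With probability at least $1-\delta$, Delayed AdaGrad with momentum satisfies \eqref{eq:rate} for all $T\ge1$, with
\[
C(T)=\frac\Delta\gamma+\frac{\sigma^2L}{\sqrt\beta}+\Lambda M\gamma\,\big(N_T(\beta)+B\big).
\]
Here $B=0$ if $\kappa\le h^2/8$, and otherwise
\[
B=\frac dh\left(\kappa^2+\ln\Big(2+\frac{\kappa\Lambda}{h^2}\Big)\right)+\frac{M\Delta}{\beta}.
\]
In particular, $\Lambda=1$ whenever $\kappa\le\sqrt{1-\mu^2}/7$.
\end{theorem}

\paragraph{Adaptivity to noise.}
Under \eqref{eq:old} we have $\Lambda=1$ and $B=0$, and the theorem already improves on \citet{LiO20}. The factor $d\ln^{3/2}(T/\delta)$ in the $1/\sqrt T$ term becomes $d\ln T+\ln(1/\delta)$. When $\sigma=0$, the bound is $(\Delta^2/\gamma^2+\Delta\sqrt\beta/\gamma)/T$, which has no dependence on $d$. For arbitrary parameters, the rate is $O(1/T)$ without noise and $O(\ln T/\sqrt T)$ with noise.

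\paragraph{Origin of the threshold.}
In one step, the gradient can change by $M\|m_{t-1}\|$. If the change falls on an unused coordinate, it adds to the momentum a vector of length $\kappa\|m_{t-1}\|$ that is \emph{orthogonal} to $m_{t-1}$. So, $\|m_t\|^2$ can grow by a factor $\mu^2+\kappa^2$. The proof shows that each coordinate can be used in this way essentially once.

\subsection{Lower Bounds}\label{sec:lower}
We first show that the leading terms of Theorem~\ref{thm:standard}, and of Theorem~\ref{thm:delayed} when $\Lambda=1$, are optimal in all the parameters.

\begin{theorem}\label{thm:lowerrate}
There is a universal $c>0$ with the following property. Fix $d\ge2$, $M,\Delta,\sigma,\alpha,\beta>0$ and $\mu\in[0,1)$. For every large $T$, there is a problem satisfying (\textbf{A}, \textbf{B1}, \textbf{B2}) and $f(x_1)-f^\star\le\Delta$ on which Delayed AdaGrad with momentum has
\[
\min_{t\le T}\|\nabla f(x_t)\|^2\ge c\,M\gamma d\,\sigma\left(1+\frac{\sigma^2}\beta\right)\frac{\ln T}{\sqrt T}
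\]
with probability tending to one as $T\to\infty$. The same holds for AdaGrad with momentum, without the factor $1+\sigma^2/\beta$.
\end{theorem}

Next, we show that a factor like $\Lambda$ cannot be avoided.

\begin{theorem}\label{thm:lowerexp}
There is a universal $c>0$ with the following property. Let $d\ge3$, suppose that $\rho:=\mu^2+(\kappa/120)^2\ge1$, and let $0<\varepsilon\le\min\{\sqrt\beta,\ c\min(1,\kappa^2)\sqrt{M\Delta}\}$. There is an $M$-smooth $f\ge0$ with $f(x_1)=\Delta$ on which Delayed AdaGrad with momentum and exact gradients has
\[
\|\nabla f(x_t)\|\ge\varepsilon\qquad\text{for all }\ t\le c\left(\frac{\kappa^4\rho^{\,d-3}\Delta}{\gamma\varepsilon}\right)^2 .
\]
\end{theorem}

For $\sigma=0$, Theorem~\ref{thm:delayed} reaches gradient norm $\varepsilon$ in $\Lambda^2/\varepsilon^2$ steps, up to polynomial factors. Thus, above the threshold, both bounds have the form $(\mu^2+\Theta(\kappa^2))^{2d}/\varepsilon^2$.

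\paragraph{Dependency on $\mu$.}
At a fixed $\gamma$, the rate \eqref{eq:lead} does not depend on $\mu$, but the range in which it holds grows with $\mu$. For example, fix $\gamma$ and $\beta$ with $M\gamma\ge240\sqrt\beta$. With $\mu=0$, Theorem~\ref{thm:lowerexp} gives a complexity of $\Omega(16^d/\varepsilon^2)$. With $1-\mu=\beta/(7M\gamma)^2$, we have $\Lambda=1$ and the complexity is polynomial in $d$. So, at the same effective learning rate, momentum can be exponentially better than no momentum in the worst case.

\section{Conclusion and Future Work}
We have shown that Delayed AdaGrad with momentum converges in high probability for all parameters, and that its complexity changes from polynomial to exponential in the dimension at $\kappa\asymp\sqrt{1-\mu^2}$. Below this threshold, the delay changes the asymptotic worst-case rate by a factor of order $1+\sigma^2/\beta$.

We located the threshold only up to a constant, and its exact value is open. Also, Theorem~\ref{thm:lowerrate} is asymptotic and its problems depend on $T$, and we do not claim that the lower order terms of our bounds are optimal. It would be interesting to know if the same threshold governs Nesterov's momentum and delayed versions of Adam.

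\appendix
\section{Appendix}

\subsection{Details of Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lemma:descent}]
Write $f_t=f(x_t)$. Since $u_t=m_t-\mu m_{t-1}$ and $m_0=0$,
\[
\sum_{t\le T}\langle G_t,u_t\rangle=\sum_{t<T}\big(\langle G_t,m_t\rangle-\mu\langle G_{t+1},m_t\rangle\big)+\langle G_T,m_T\rangle .
\]
Applying \eqref{eq:smooth} at both ends of a step gives
\[
\langle G_t,m_t\rangle\le f_t-f_{t+1}+\tfrac M2\|m_t\|^2,\qquad -\langle G_{t+1},m_t\rangle\le f_{t+1}-f_t+\tfrac M2\|m_t\|^2 .
\]
So, the term with index $t<T$ is at most $h(f_t-f_{t+1})+\frac M{2h}(1-\mu^2)\|m_t\|^2$. Also, $f^\star\le f(x_T-m_T/h)$ and \eqref{eq:smooth} give $\langle G_T,m_T\rangle\le h(f_T-f^\star)+\frac M{2h}\|m_T\|^2$. Adding these bounds proves the claim.
\end{proof}

We use the following concentration inequality.

\begin{lemma}[Lemma~1 in \citet{LiO20}]\label{lemma:conc}
Let $Z_t$ be martingale differences with $\E_t\exp(Z_t^2/\sigma_t^2)\le e$, where $\sigma_t$ is predictable and $0/0=0$. For any fixed $\lambda>0$, with probability at least $1-e^{-L}$, for all $T$,
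\[
\sum_{t\le T}Z_t\le\frac34\lambda\sum_{t\le T}\sigma_t^2+\frac L\lambda .
\]
\end{lemma}
Their statement is for a fixed $T$. Their proof shows that $\exp(\lambda\sum_tZ_t-\frac34\lambda^2\sum_t\sigma_t^2)$ is a supermartingale, so Ville's inequality gives the version above.

\begin{proof}[Proof of Lemma~\ref{lemma:general}]
If $\sigma=0$, the claim follows from \eqref{eq:Qbounds}. Otherwise, we use four events, each failing with probability at most $e^{-L}=\delta/8$.

\emph{Parts (c) and (d).} Let $X_t=\|\epsilon_t\|^2/\sigma^2$. Then $\E_te^{X_t}\le e$ and $\E_te^{(X_t-2\ln t)_+}\le1+e/t^2\le\exp(e/t^2)$. Both parts follow from Ville's inequality and $\sum_te/t^2<5$.

We record a consequence of (d). For any weights $\omega_{t,i}\ge0$ with $\sum_t\omega_{t,i}\le1$ for each $i$, which may depend on the whole run,
\begin{equation}\label{eq:weights}
\sum_{t\le T}\sum_i\omega_{t,i}\epsilon_{t,i}^2\le\sigma^2(2d\ln T+L+5).
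\end{equation}
Indeed, the numbers $\max_i\omega_{t,i}$ are at most $1$ and their sum is at most $d$.

\emph{Part (a).} Use Lemma~\ref{lemma:conc} with $Z_t=-\langle p_tG_t,\epsilon_t\rangle$, $\sigma_t^2=\sigma^2\bar p\langle p_t,G_t^2\rangle$, and $\lambda=1/(3\bar p\sigma^2)$.

\emph{Part (b).} Let $a_t=p_t\epsilon_t$. Then $Q_T(a)=\sum_{t\le T}(\|a_t\|^2+Z_t)$ with $Z_t=2\mu\langle p_t\bar a_{t-1},\epsilon_t\rangle$. As in \citet{HarveyLPR19}, the variance of this martingale is controlled by the quantity we want to bound. Namely, we can take $\sigma_t^2=4\bar p^2\sigma^2\|\bar a_{t-1}\|^2$, and $\sum_{t\le T}\|\bar a_{t-1}\|^2\le Q_T(a)/h$ by \eqref{eq:Q}. Lemma~\ref{lemma:conc} with $\lambda=h/(6\bar p^2\sigma^2)$ gives $\sum_{t\le T}Z_t\le\frac12Q_T(a)+6\bar p^2\sigma^2L/h$. Hence,
\begin{equation}\label{eq:Qnoise}
Q_T(p\epsilon)\le2\sum_{t\le T}\|p_t\epsilon_t\|^2+\frac{12\bar p^2\sigma^2L}{h}.
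\end{equation}

Let $I_i$ be the set of $t\le T$ with $\epsilon_{t,i}^2>2G_{t,i}^2$. The pairs $(t,i)$ with $t\notin I_i$ contribute at most $2\bar pP_T$ to $\sum_t\|p_t\epsilon_t\|^2$. For $t\in I_i$ we have $|g_{t,i}|\ge|\epsilon_{t,i}|/4$. So $p_{t,i}^2\le16\alpha^2/\tilde v_{t,i}$, where $\tilde v_{t,i}=b+\sum_{s\in I_i,\,s<t}\epsilon_{s,i}^2$. With $\omega_{t,i}=b/\tilde v_{t,i}-b/\tilde v_{t+1,i}$, we have
\[
\sum_{t\in I_i}\frac{\epsilon_{t,i}^2}{\tilde v_{t,i}}
=\sum_{t\in I_i}\frac{\epsilon_{t,i}^2}{\tilde v_{t+1,i}}+\frac1b\sum_{t\le T}\omega_{t,i}\epsilon_{t,i}^2
\le\ln\frac{\tilde v_{T+1,i}}b+\frac1b\sum_{t\le T}\omega_{t,i}\epsilon_{t,i}^2 .
\]
By Jensen's inequality and (c), the logarithms sum over $i$ to at most $d\ln(1+\frac{\sigma^2T}{db})+\frac{\sigma^2L}b$. Together with \eqref{eq:weights}, this gives $\sum_t\|p_t\epsilon_t\|^2-2\bar pP_T\lesssim\alpha^2N_T(b)$.

Finally, $Q_T(pg)\le2Q_T(pG)+2Q_T(p\epsilon)$, and $Q_T(pG)\le(1+\mu)\bar pP_T/h$ by \eqref{eq:Qbounds}. Using \eqref{eq:Qnoise}, the coefficient of $P_T$ is $\bar p(2+2\mu+8h)/h\le10\bar p/h$.
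\end{proof}

Both upper bounds end with the same step, which we isolate.

\begin{lemma}\label{lemma:last}
Suppose that Lemma~\ref{lemma:general}(c) holds, that $p_t\ge\alpha/\sqrt{v_t+G_t^2+\tau^2}$ for $t\le T$, and that $P_T\lesssim\alpha C(T)$ and $0\le\tau\lesssim C(T)$. Then \eqref{eq:rate} holds.
\end{lemma}
\begin{proof}
Let $S=\sum_{t\le T}\|G_t\|^2$ and $A=\beta+\tau^2+2\sigma^2(T+L)$. Then $v_{t,i}+G_{t,i}^2+\tau^2\le A+2S$, so $S\le(P_T/\alpha)\sqrt{A+2S}$. It follows that $S\le2(P_T/\alpha)^2+2(P_T/\alpha)\sqrt A$.
\end{proof}

\subsection{Details of Section~\ref{sec:standard}}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
We use a predictable proxy for the learning rate, following \citet{WardWB19}. Let $p_t=\alpha/\sqrt{v_t+G_t^2+\tau^2}$, and apply Lemma~\ref{lemma:general} with $b=\tau^2$ and $\bar p=\alpha/\tau$. The choice of $\tau$ gives $M\bar p\le h^2/40$ and $\bar p\sigma^2L\le\alpha\tau$. By (d), it also gives $\|\epsilon_t\|\le\tau$ for $t\le T$.

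Let $r_t=u_t-p_tg_t$. In each coordinate, compare the norms of the vectors $(\sqrt{v_t},G_t,\tau)$ and $(\sqrt{v_t},g_t,0)$ in $\R^3$. They differ by at most $\sqrt2\tau$, so $|\eta_{t+1}-p_t|\le\sqrt2\tau p_t/\sqrt{v_{t+1}}$. Moreover, $v_{t+1}+\tau^2\le3(v_t+G_t^2+\tau^2)$. Therefore,
\[
R:=\sum_{t\le T}\sum_i\frac{r_{t,i}^2}{p_{t,i}}
\lesssim\sum_{t\le T}\sum_i\frac{\alpha\tau^2g_{t,i}^2}{v_{t+1,i}\sqrt{v_{t+1,i}+\tau^2}}
\le d\int_\beta^\infty\frac{\alpha\tau^2\,\mathrm{d}v}{v\sqrt{v+\tau^2}}
=2\alpha d\tau\operatorname{arsinh}\frac\tau{\sqrt\beta}.
\]
Young's inequality gives $\sum_t\langle G_t,r_t\rangle\ge-P_T/4-R$. By \eqref{eq:Qbounds}, $Q_T(u)\le2Q_T(pg)+4\bar pR/h$. Inserting these bounds, (a) and (b) in Lemma~\ref{lemma:descent}, we obtain
\[
\tfrac12P_T\le h\Delta+\tfrac14P_T+4\alpha\tau+2R+KM\alpha\gamma N_T(\tau^2).
\]
Since $N_T(\tau^2)\le d\ln(1+\frac{\sigma^2T}{d\tau^2})+d$ and $M\gamma\le\tau$, we get $P_T\lesssim\alpha C(T)$. Lemma~\ref{lemma:last} concludes the proof.
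\end{proof}

\subsection{Details of Section~\ref{sec:delayed}}

In this subsection, $u_t=\eta_tg_t$, $P_T=\sum_{t\le T}\langle\eta_t,G_t^2\rangle$, and $Q_T=Q_T(u)$. The main step is the following bound.

\begin{lemma}\label{lemma:feedback}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}) and fix $\bar\eta\in(0,\eta_0]$. There is a universal $K_0\ge8$ such that, with probability at least $1-\delta/2$, we have $Q_T\le K_0\Lambda F_T$ for all $T$, where
\[
F_T=\frac{\bar\eta}hP_T+\frac{\bar\eta^2\sigma^2L}h+\alpha^2\left(N_T(\beta)+\frac dh\ln\frac{5\eta_0^2}{\bar\eta^2}+\frac{d\kappa^2}h+\frac{M\Delta}\beta\right).
\]
\end{lemma}
\begin{proof}
Call a pair $(t,i)$ \emph{stable} if $\eta_{t,i}\le\bar\eta$. A pair that is not stable is \emph{mild} if $g_{t,i}^2\le4v_{t,i}$, and a \emph{spike} otherwise. Let $V=25\alpha^2M^2/(1-\mu^2)$. A spike is \emph{early} if $v_{t+1,i}\le V$, \emph{crossing} if $v_{t,i}\le V<v_{t+1,i}$, and \emph{late} if $v_{t,i}>V$. We split the entries of $u$ according to these classes.

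\emph{Stable pairs.} This part of $u$ is $pg$, where $p_{t,i}=\eta_{t,i}\mathbf 1\{\eta_{t,i}\le\bar\eta\}$ is predictable. We work on the event of Lemma~\ref{lemma:general} for this $p$, with $\bar p=\bar\eta$ and $b=\beta$. Since $p_t\le\eta_t$, part (b) gives $Q_T(pg)\lesssim F_T$. The rest of the proof is deterministic.

\emph{Mild pairs.} Here $v_{t+1,i}\le5v_{t,i}\le5\alpha^2/\bar\eta^2$, and so $u_{t,i}^2\le5\alpha^2g_{t,i}^2/v_{t+1,i}\le5\alpha^2\ln(v_{t+1,i}/v_{t,i})$. In each coordinate, these terms sum to at most $5\alpha^2\ln(5\eta_0^2/\bar\eta^2)$. The first bound in \eqref{eq:Qbounds} gives $Q_T(u^{\rm mild})\lesssim F_T$.

\emph{Early spikes.} A spike multiplies $v_{t,i}$ by more than $5$. Hence, for any set $I$ of spike times of coordinate $i$ with first element $s$,
\begin{equation}\label{eq:geom}
\sum_{t\in I}\eta_{t,i}\le2\eta_{s,i},\qquad\sum_{t\in I}\eta_{t,i}^2\le\tfrac54\eta_{s,i}^2 .
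\end{equation}
The early spikes of a coordinate have $\sum g_{t,i}^2\le V$. By Cauchy--Schwarz, they satisfy $(\sum|u_{t,i}|)^2\le\frac54\eta_0^2V\lesssim\alpha^2\kappa^2/h$. The second bound in \eqref{eq:Qbounds} gives $Q_T(u^{\rm early})\lesssim F_T$.

\emph{Crossing and late spikes.} Let $J_i$ be the set of their times $t\le T$ in coordinate $i$. For $t\ge2$, put $D_t=G_t-G_{t-1}$ and $\nu_t=\epsilon_t-\epsilon_{t-1}$. Put also $D_1=0$ and $\nu_1=g_1$. With $g_0=0$, we have $g_t-g_{t-1}=D_t+\nu_t$ and $\|D_t\|\le M\|m_{t-1}\|$. At a spike, $|g_{t-1,i}|\le\sqrt{v_{t,i}}<|g_{t,i}|/2$, and so
\[
|u_{t,i}|\le2\eta_{t,i}(|D_{t,i}|+|\nu_{t,i}|).
\]
By the second bound in \eqref{eq:Qbounds}, the seminorm $\sqrt{Q_T(\cdot)}$ of this part of $u$ is at most $2\sqrt{W_\nu}+2\sqrt{W_D}$, where
\[
W_\nu=\sum_i\Big(\sum_{t\in J_i}\eta_{t,i}|\nu_{t,i}|\Big)^2,\qquad W_D=\sum_i\Big(\sum_{t\in J_i}\eta_{t,i}|D_{t,i}|\Big)^2 .
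\]

By \eqref{eq:geom}, the weights $\omega_{t,i}=\mathbf 1\{t\in J_i\}\eta_{t,i}/(2\eta_0)$ sum to at most one in each coordinate. We use Cauchy--Schwarz, then \eqref{eq:smooth} for $G_1$, and \eqref{eq:weights} for both $\omega_{t,i}$ and $\omega_{t+1,i}$:
\[
W_\nu\le4\eta_0^2\sum_{t,i}\omega_{t,i}\nu_{t,i}^2\lesssim\eta_0^2\big(M\Delta+\sigma^2(d\ln T+L)\big)\le F_T .
\]

Each coordinate has at most one crossing spike in the whole run. So the set $\mathcal T$ of times with a crossing spike has at most $d$ elements. At a late spike, $\eta_{t,i}^2<\alpha^2/V$. Separating the two kinds and using \eqref{eq:geom} and then \eqref{eq:Q},
\[
W_D\le\frac{5\alpha^2M^2}{2V}\sum_{t<T}\|m_t\|^2+2\kappa^2\sum_{t\in\mathcal T,\,t\le T}\|m_{t-1}\|^2
\le\frac{Q_T}{10}+2\kappa^2\sum_{t\in\mathcal T,\,t\le T}Q_{t-1}.
\]

\emph{Combining the parts.} The triangle inequality gives $\sqrt{Q_T}\le\sqrt{K_1F_T}+2\sqrt{W_D}$ for a universal $K_1\ge1$. Thus $Q_T\le5K_1F_T+5W_D$, and rearranging yields
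\[
Q_T\le10K_1F_T+20\kappa^2\sum_{t\in\mathcal T,\,t\le T}Q_{t-1}\qquad\text{for all }T .
\]
Since $F_T$ is non-decreasing, induction on $k=|\mathcal T\cap[1,T]|$ gives $Q_T\le10K_1F_T(1+20\kappa^2)^k$. If $k=0$, we are done. Otherwise, a crossing spike exists, so $V\ge\beta$, that is, $1-\mu^2\le25\kappa^2$. Then $(1+20\kappa^2)^k\le(\mu^2+45\kappa^2)^d\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delayed}]
Apply Lemma~\ref{lemma:general} with $p_t=\eta_t$, $\bar p=\eta_0$ and $b=\beta$. By (a) and Lemma~\ref{lemma:descent},
\[
\tfrac34P_T\le h\Delta+3\eta_0\sigma^2L+\frac M{2h}Q_T .
\]
If $\kappa\le h^2/8$, part (b) bounds the last term by $\frac58P_T+\frac32\eta_0\sigma^2L+KM\alpha\gamma N_T(\beta)$.

Otherwise, $\bar\eta=h^2/(K_0M\Lambda)$ is smaller than $\eta_0$, and we also use Lemma~\ref{lemma:feedback}. Since $\eta_0/\bar\eta=K_0\kappa\Lambda/h^2$, it bounds the last term by $\frac12P_T+\frac12\eta_0\sigma^2L+K_2\Lambda M\alpha\gamma(N_T(\beta)+B)$, with $K_2$ universal.

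In both cases, with probability at least $1-\delta$, we have $P_T\lesssim\alpha C(T)$ for all $T$. Lemma~\ref{lemma:last} with $\tau=0$ concludes the proof.
\end{proof}

\subsection{Details of Section~\ref{sec:lower}}

All runs start at the origin. We use two fixed functions. The first is a $C^\infty$ function $\chi:\R\to[1,2]$ with $\chi(0)=3/2$, $-1/4\le\chi'\le0$, $\chi'=-1/4$ on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$. The second is the $4$-smooth step $\zeta$, equal to $0$ for $s\le0$, to $2s^2$ on $[0,\frac12]$, to $1-2(1-s)^2$ on $[\frac12,1]$, and to $1$ for $s\ge1$.

When we discuss a single coordinate, we drop its index and set $w_t=u_t/h$ and $z_t=x_t-\mu m_{t-1}/h$. Then
\begin{equation}\label{eq:z}
z_{t+1}=z_t-w_t,\qquad x_{t+1}=\mu x_t+hz_{t+1},\qquad x_t-z_t=\sum_{s<t}\mu^{t-s}w_s .
\end{equation}
In particular, $x_t$ is a convex combination of $z_1,\dots,z_t$.

Until the end of the proof of Theorem~\ref{thm:lowerrate}, asymptotic notation refers to $T\to\infty$. Its constants may depend on the fixed parameters, but not on $t$, $T$ or the sample path. The plan is to let the noise raise the function value in $d-1$ coordinates, while the last coordinate descends a long and gentle slope.

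Let $E$ be a positive constant times $\ln T$. A \emph{lift of height $E$} consists of an $(M/4)$-smooth function $\phi:\R\to[0,2E]$ with $\phi(0)=o(1)$ and, at each point, a centered noise distribution with $\E\exp(\epsilon^2/\sigma^2)\le e^{1/(2d)}$. We require the following property. If the algorithm runs in one dimension with $g_t=\chi_t\phi'(x_t)+\epsilon_t$, for any predictable $\chi_t\in[1,2]$, then with probability $1-o(1)$ it has $\phi(x_t)\ge E$ for all $t\ge T^{3/4}$.

\begin{lemma}\label{lemma:lift}
If a variant of Algorithm~\ref{alg} has a lift of height $E$, then for large $T$ there is a problem as in Theorem~\ref{thm:lowerrate} on which, with probability $1-o(1)$,
\[
\min_{t\le T}\|G_t\|^2\ge\varepsilon^2:=\frac{(d-1)E\sigma}{96\gamma\sqrt T}.
\]
\end{lemma}
\begin{proof}
Let $n=d-1$, $Y=nE/(4\varepsilon)$ and $Y_0=\Delta/(4\varepsilon)$. For $(s,y)\in\R^n\times\R$, define
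\[
f(s,y)=\chi(y/Y)\sum_{i=1}^n\phi(s_i)+\Delta\,\chi(y/Y_0).
\]
Then $f\ge\Delta$ and $f(0)=\frac32\Delta+o(1)$. Almost everywhere, the block of the Hessian in $s$ has norm at most $M/2$. The other entries are $o(1)$, because $\phi=O(\ln T)$, $(\phi')^2\le M\phi/2$, and $Y,Y_0\ge T^{1/5}$. So $f$ is $M$-smooth for large $T$. Also, $|\partial_yf|\le3\varepsilon$ everywhere.

The oracle uses independent noises in the coordinates: that of the lift in each $s_i$, and $\pm\sigma/\sqrt2$ with equal probabilities in $y$. This satisfies (\textbf{B1}, \textbf{B2}).

In the coordinate $y$, we have $\sigma^2/4\le g_t^2\le\sigma^2$ for large $T$. So $v_t\ge\beta+(t-1)\sigma^2/4$, and both variants have $w_t=\gamma g_t/\sqrt{v_t}+O(t^{-3/2})$. The martingale $\sum_t\gamma\epsilon_t/\sqrt{v_t}$ has variance $O(\ln T)$ up to time $T$. By Doob's inequality and \eqref{eq:z}, with probability $1-o(1)$,
\[
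|y_t|\le\frac{12\varepsilon\gamma\sqrt t}\sigma+O(\ln T)\qquad\text{for all }t\le T .
\]
The right side is at most $Y/2+O(\ln T)\le Y$. For $t\le T^{3/4}$, it is $O(T^{1/8}\ln T)\le Y_0$.

Both terms of $f$ are non-increasing in $y$. For $t\le T^{3/4}$, the second has slope $-\Delta/(4Y_0)=-\varepsilon$. For $T^{3/4}\le t\le T$, the first has slope at most $-nE/(4Y)=-\varepsilon$, provided that all $n$ lifts succeed. A union bound completes the proof.
\end{proof}

The first lift exploits the delay through a single rare value of the noise.

\begin{lemma}\label{lemma:jump}
Delayed AdaGrad with momentum has a lift of height $M\gamma^2\sigma^2\ln T/(128\beta)$.
\end{lemma}
\begin{proof}
Let $J=\sigma\sqrt{(\ln T)/2}$, $X=\gamma J/(2\sqrt\beta)$, and $\phi(x)=\frac{MX^2}{16}\zeta(|x|/X)$. The maximum of $\phi$ is the claimed height. There is no noise at $x\ne0$. At $x=0$, the noise is $\pm J$ with probability $1/(4d\sqrt T)$ each, and zero otherwise. So $\E\exp(\epsilon^2/\sigma^2)\le1+1/(2d)$.

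The iterate stays at zero, with $v_t=\beta$, until the time $s$ of the first nonzero noise. With probability $1-o(1)$, we have $s\le T^{3/4}/2$. By symmetry, assume $z_{s+1}=2X$. From then on $v_t\ge J^2$. Since $\phi'=O(J)$, we have $w_t=O(1)$ whenever $t>s$ and $x_t\ne0$. Let $k=\lceil2/h\rceil$. Induction using \eqref{eq:z} gives, for $1\le j\le k$,
\[
z_{s+j}=2X+O(1),\qquad x_{s+j}=2X(1-\mu^j)+O(1)>0 .
\]
As $\mu^k\le e^{-2}$ and $X\to\infty$, both $x_{s+k}$ and $z_{s+k}$ exceed $X$. Beyond $X$ the oracle returns zero, so by \eqref{eq:z} the iterate stays there.
\end{proof}

The second lift uses bounded noise that is switched on and off periodically in space. It is a discrete version of the ratchet of \citet{Buttiker87} and \citet{Landauer88}.

\begin{lemma}\label{lemma:ratchet}
Both variants of Algorithm~\ref{alg} have a lift of height $M\gamma^2\ln T/800$.
\end{lemma}
\begin{proof}
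\emph{Construction.} Let $\ell=T^{-1/8}$. Choose an odd multiple $S$ of $\pi$ such that $X=\ell S$ satisfies $\ell X=\frac{\gamma^2}8\ln\frac1\ell+o(1)$. Define the $1$-Lipschitz function
\[
q(s)=\begin{cases}-\frac12,&-S\le s\le\pi,\\ \frac12+\cos s,&\pi\le s\le S,\\ \min\{0,|s|-S-\frac12\},&|s|\ge S.\end{cases}
\]
Let $\phi'(x)=\frac{M\ell}4q(x/\ell)$ and $\min\phi=0$. Then $\phi$ is $(M/4)$-smooth and
\begin{equation}\label{eq:phi}
\phi(x)=\tfrac{M\ell}8\min\{|x|,X\}+O(\ell^2),\qquad \tfrac{M\ell}8X=\tfrac{M\gamma^2}{512}\ln T+o(1).
\end{equation}
Call $x$ \emph{hot} if $x/\ell$ lies in $[\pi,S]$ and within $5/2$ of a multiple of $2\pi$, and \emph{cold} otherwise. The noise is $\pm\sigma/\sqrt{2d}$ with equal probabilities at hot points, and zero at cold points. At a cold point $q\le0$, and $q\le-1/4$ if also $|x|\le X$.

We measure progress by the continuous function $H$ with $H(0)=0$ and
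\[
H'(z)=4\ell+z-2\pi\ell j\qquad\text{for }|z-2\pi\ell j|<\pi\ell,\ j\in\mathbb Z .
\]
It satisfies $\frac45\ell\le H'\le8\ell$ and $H(z)=4\ell z+O(\ell^2)$.

\emph{Deterministic bounds.} Since $g_t=O(1)$, we have $w_t=O(v_t^{-1/2})$ and $v_t/v_{t-j}\le1+O(j)$. By \eqref{eq:z}, also $x_t-z_t=O(v_t^{-1/2})$. So there is $A=O(1)$ such that
\begin{equation}\label{eq:close}
|x_t-z_t|+|w_t|\le\ell/2\qquad\text{whenever }v_t\ge A\ell^{-2}.
\end{equation}
The point $z_t$ moves only when $|x_t|\le X+\ell$, so $z_t\le X+O(1)$ at all times. At the $k$-th hot step, $v_t=\Omega(k)$, and both variants have
\begin{equation}\label{eq:hot}
w_t=\gamma\epsilon_t/\sqrt{v_t}+O(\ell k^{-1/2}+k^{-3/2}).
\end{equation}

\emph{Increments of $H$.} Consider the steps with $v_t\le\ell^{-4}$. They include $O(\ell^{-4})$ hot steps, and they are of three kinds.
\begin{itemize}
\item At a cold step $w_t\le0$, so $H(z_t)$ increases by at least $\Gamma_t:=\frac45\ell|w_t|$.
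\item There are $O(\ell^{-2})$ hot steps with $v_t<A\ell^{-2}$. The $k$-th changes $H(z_t)$ by $O(\ell k^{-1/2})$, and these bounds sum to $O(1)$. We set $\Gamma_t:=0$.
\item At any other hot step, \eqref{eq:close} puts $z_t$ and $z_{t+1}$ in the same quadratic piece of $H$. The increment is then $\Gamma_t-H'(z_t)w_t$, with $\Gamma_t:=w_t^2/2$. By \eqref{eq:hot}, $H'(z_t)w_t$ is a martingale difference plus a remainder. The absolute values of the remainders sum to $O(1)$. The martingale has total variance $O(\ell^2\ln\frac1\ell)=o(1)$.
\end{itemize}
The kind of a step is predictable. By Doob's inequality, with probability $1-o(1)$ the martingale stays in $[-1,1]$. On this event,
\begin{equation}\label{eq:gain}
H(z_t)-H(z_s)\ge\sum_{j=s}^{t-1}\Gamma_j-O(1)\qquad\text{whenever }s<t\text{ and }v_{t-1}\le\ell^{-4}.
\end{equation}

\emph{The accumulator never exceeds $\ell^{-4}$.} If $v_j\ge A\ell^{-2}$, then by \eqref{eq:close} both hot and cold steps have
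\[
\Gamma_j\ge\frac{w_j^2}2\ge\frac{\gamma^2g_j^2}{2v_{j+1}}\ge(1-o(1))\frac{\gamma^2}2\ln\frac{v_{j+1}}{v_j}.
\]
If $t$ were the first time with $v_t>\ell^{-4}$, then \eqref{eq:gain} with $s=1$ would give $H(z_t)\ge(\gamma^2-o(1))\ln\frac1\ell$. This contradicts $H(z_t)\le4\ell X+o(1)=\frac{\gamma^2}2\ln\frac1\ell+o(1)$. So \eqref{eq:gain} holds for all $s<t$.

\emph{The iterate climbs and stays high.} By \eqref{eq:gain} with $s=1$, we have $\ell z_t\ge-O(1)$, and hence $x_t\ge-X$ for all $t$. A cold step with $|x_t|\le X$ has $|w_t|=\Omega(\ell^3)$, so $\Gamma_t=\Omega(\ell^4)$. Since $\sum_t\Gamma_t=O(\ln T)$, the total number of steps with $x_t\le X$, hot or cold, is $O(\ell^{-4}\ln T)=O(\sqrt T\ln T)$. So $x_s>X$ for some $s\le T^{3/4}$. By \eqref{eq:gain}, $\ell x_t\ge\ell X-O(1)$ for all $t\ge s$. The claim now follows from \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerrate}]
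For AdaGrad, apply Lemma~\ref{lemma:lift} to the lift of Lemma~\ref{lemma:ratchet} and use $d-1\ge d/2$. For Delayed AdaGrad, use the higher of the lifts in Lemmas~\ref{lemma:jump} and~\ref{lemma:ratchet}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerexp}]
We first prescribe a run, and then we build a function that produces it. Let $n=d-1$ and $\psi(s)=\frac M6(\sqrt{6\Delta/M}-s)_+^2$. This function is non-increasing and $(M/3)$-smooth, with $\psi(0)=\Delta$ and $a_1:=|\psi'(0)|=\sqrt{2M\Delta/3}$. Set
\[
r_t=\eta_0a_1\rho^{(t-1)/2}\quad(1\le t\le n),\qquad a_t=\frac{Mr_{t-1}}{120}\quad(2\le t\le n).
\]
Then $r_t$ is non-decreasing and $r_t^2=\mu^2r_{t-1}^2+\eta_0^2a_t^2$.

\emph{The run.} Let $x_t$ be the iterates of Delayed AdaGrad with momentum when it receives
\[
g_t=\psi'(x_{t,1})e_1-\begin{cases}0,&t=1,\\ a_te_t,&2\le t\le n,\\ \varepsilon e_d,&t>n.\end{cases}
\]
All entries of $g_t$, $u_t$ and $m_t$ are non-positive. For $2\le t\le n$, coordinate $t$ is unused before step $t$, so $\|m_t\|^2\ge\mu^2\|m_{t-1}\|^2+\eta_0^2a_t^2$. By induction, $\|m_t\|\ge r_t$ for $t\le n$. Since every coordinate is non-decreasing,
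\[
\|x_t-x_s\|\ge\max\{\|m_s\|,\|m_{t-1}\|\}\qquad\text{for }s<t .
\]
So the open balls with centers $x_t$ and radii $r_{t-1}/2$, for $2\le t\le n$, are disjoint, and each contains no other iterate.

\emph{The bumps.} Let $b_t(y)=(1-\langle e_t,y\rangle)(1-\|y\|^2)_+^2$. It is non-negative, it is supported on the unit ball, and $\nabla b_t(0)=-e_t$. The gradient and the Hessian of the second factor have norms at most $2$ and $8$, so $b_t$ is $20$-smooth. Define
\[
f_{\rm b}(x)=\sum_{t=2}^n\frac{a_tr_{t-1}}2\,b_t\left(\frac{2(x-x_t)}{r_{t-1}}\right).
\]
Each term has smoothness $40a_t/r_{t-1}=M/3$ and vanishes outside its ball, so $f_{\rm b}$ is $(M/3)$-smooth. Its gradient at $x_t$ is $-a_te_t$ for $2\le t\le n$. At all other iterates, both $f_{\rm b}$ and its gradient are zero.

\emph{The final slope.} Let $X=\eta_0a_n$, $E=c_0MX^2$ and $Y=E/(4\varepsilon)$, and define
\[
f_{\rm s}(x)=E\,\zeta\big(\langle e_n,x\rangle/X\big)\,\chi\big(\langle e_d,x\rangle/Y\big).
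\]
For a small universal $c_0$, this function is $(M/3)$-smooth whenever $Y\ge X$. We have $MX=\kappa^2a_1\rho^{(d-3)/2}/120$ and $a_2=\kappa a_1/120$. So, for $c$ small enough, the assumption on $\varepsilon$ ensures both $Y\ge X$ and $\varepsilon\le\min_ta_t$.

For $t\le n$, we have $x_{t,n}=0$, so $f_{\rm s}$ and its gradient vanish at $x_t$. For $t>n$, we have $x_{t,n}\ge X$. Moreover, by \eqref{eq:z} and $\varepsilon^2\le\beta$,
\[
0\le x_{t,d}\le\sum_{k=1}^t\frac{\gamma\varepsilon}{\sqrt{\beta+(k-1)\varepsilon^2}}\le2\gamma\sqrt t .
\]
Hence $\nabla f_{\rm s}(x_t)=-\varepsilon e_d$ for $n<t\le T_0:=(Y/(2\gamma))^2$.

\emph{Conclusion.} The function $f(x)=\psi(\langle e_1,x\rangle)+f_{\rm b}(x)+f_{\rm s}(x)$ is non-negative and $M$-smooth, and $f(0)=\Delta$. It has $\nabla f(x_t)=g_t$ for $t\le T_0$. So the algorithm follows the prescribed run on $f$, and $\|\nabla f(x_t)\|\ge\varepsilon$ for $t\le T_0$. Finally, $T_0=(E/(8\gamma\varepsilon))^2$, and $E$ is a universal multiple of $\kappa^4\rho^{d-3}\Delta$.
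\end{proof}

\end{document}
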